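# Isometric tensor network optimization remains free of barren plateaus when tensors are shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known proofs that isometric tensor network states (TNS) have no barren plateaus draw all tensors independently. We prove the absence of barren plateaus for homogeneous TNS, in which one Haar-random tensor is repeated arbitrarily often. This covers uniform matrix product states (MPS), uniform isometric projected entangled pair states (PEPS) in every spatial dimension, and homogeneous or scale-invariant tree networks and entanglement renormalization ansätze. For translation-invariant finite-range Hamiltonians and large bond dimension $\chi$, the gradient variance of the energy density is at least $(\gamma-o(1))\chi^{-\kappa}$, uniformly over all large system sizes. The exponent $\kappa$ is a minimal cut and $\gamma>0$ is explicit. We also determine the limit distribution of the gradient norm, which shows that this scaling is exact for typical tensors. For the square-lattice Heisenberg model, the normalized squared gradient concentrates at $3\chi^{-6}$, and a variance bound of this order holds for every $\chi\ge2$.

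## I. Introduction

Variational quantum algorithms need gradients that can be resolved with a moderate number of measurements. For unstructured circuits, gradients vanish exponentially in the system size, which is known as a barren plateau [1]. Miao and Barthel showed that this does not happen when an extensive Hamiltonian is minimized over MPS, tree tensor network states (TTNS), or the multiscale entanglement renormalization ansatz (MERA) [2, 3]. They found gradient variances that are independent of the system size and algebraic in the bond dimension. Zhang, Liu, and Zhang extended the lower bound to all circuits of finite local depth [4], which include isometric PEPS [5]. See also Ref. [6].

These theorems concern *heterogeneous* networks, whose tensors are independent. Simulations of large translation-invariant systems commonly use *homogeneous* networks. There, the energy is a polynomial of unbounded degree in a single tensor, and second-moment Haar integrals no longer suffice. Reference [2] treats this case numerically. Sharing can enlarge gradients in other circuit models [7–9]. For translation-invariant random TNS, rigorous work has addressed transfer-operator gaps and correlation lengths [10, 11], but we know of no gradient bounds.

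Here, we prove three statements for homogeneous isometric TNS.

1. The gradient variance has a system-size independent lower bound that is a power of $\chi$.
2. Typical gradients obey the same power law. This does not follow from a variance bound, which could be due to rare tensors.
3. The exponent and prefactor can be read off from the network.

The key ideas are as follows. We expand the energy into clusters of bonds that carry traceless operators. Tracelessness forbids a tensor to be paired with its own conjugate in a Haar integral, and this controls moments up to an order that is a power of $\chi$. Hence, with high probability, *all* small clusters have small weight. An arbitrarily large cluster can be cut into small ones at little cost, so the expansion converges for every system size. Its leading terms become Gaussian.

Similar expansions and cut weights are known for independent tensors [4, 12, 13]. We combine them with high-moment counting of index loops, as used for random channels [14], and with ball growing from graph decomposition [15]. The link between Laplacian eigenfunctions, gradient concentration, and Gaussian limits appears in Ref. [16].

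## II. Riemannian gradients for shared tensors

An isometric TNS is a finite directed acyclic graph of isometries, with bonds pointing in the preparation direction. Every tensor has labeled legs and a *type* $c$. All tensors of type $c$ equal the same isometry $V_c:\mathbb C^{n_c}\to\mathbb C^{N_c}$. Different types are independent and Haar distributed, and $\operatorname{Avg}$ denotes the average.

The $L$ physical sites are open outputs. Their dimension is either a fixed $d\ge2$ or, as for the hierarchical TNS of Ref. [2], equal to $\chi$. All other legs have dimension $\chi$. Dangling bonds are treated as additional sites on which the Hamiltonian does not act, so open inputs are maximally mixed. Section V covers other boundary states.

Let $\operatorname{tr}$ be the normalized trace. Fix a constant $K\ge2$ and at most $K$ traceless Hermitian site operators $\Lambda^u$ with $\operatorname{tr}(\Lambda^u\Lambda^{u'})=\delta_{uu'}$ and $\|\Lambda^u\|\le K$. For fixed $d$, these can be a complete traceless basis. A *string* is a product of such operators on between one and $K$ sites. We consider

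$$
H=\sum_jJ_jA_j,\qquad \sum_j|J_j|\le KL,\qquad e=\langle H\rangle/L, \tag{1}
$$

with strings $A_j$. The graphs, types, and real couplings $J_j$ depend on $L$ but not on $\chi$. We assume the following.

- **(A)** There are at most $K$ types. Each has at most $K$ legs, at least one input, and at least as many outputs of dimension $\chi$ as inputs. Every directed path of $K$ tensors contains a non-unitary tensor.
- **(B)** In the causal cone of each $A_j$, viewed as an undirected graph, balls of radius $r$ contain at most $K(1+r)^K$ tensors.

Fix a type $c$, and write $N=N_c$ and $V_c=U(\mathbb 1\otimes|0\rangle)$ with $U\in\mathrm U(N)$. Let $X_a$ be a Hermitian basis with $\operatorname{Tr}(X_aX_{a'})=\delta_{aa'}$, and define

$$
\partial_af=\frac{\mathrm d}{\mathrm d\theta}f(\mathrm e^{\mathrm i\theta X_a}V_c)\Big|_{\theta=0},\qquad Q(f,f')=\frac1N\sum_a\partial_af\,\partial_af',\qquad Q(f)=Q(f,f).
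$$

The Riemannian gradient of the energy density is $g=\mathrm i\sum_a(\partial_ae)X_aU$. It is odd in $U$, so $\operatorname{Avg}g=0$. In the normalization of Ref. [2],

$$
\tfrac1N\operatorname{Tr}(g^\dagger g)=Q(e),\qquad \operatorname{Var}g=\operatorname{Avg}Q(e). \tag{2}
$$

**Clusters.** To evaluate $\langle A_j\rangle$, apply $O\mapsto V^\dagger OV$ tensor by tensor against the preparation direction. On each bond, insert

$$
O=\operatorname{tr}(O)\mathbb 1+\Pi(O), \tag{3}
$$

where $\Pi$ projects onto traceless operators. Call the sites of $A_j$ and the bonds with $\Pi$ *active*. As $V^\dagger V=\mathbb 1$, a term vanishes unless every tensor with an active input has an active output.

The tensors with an active output, together with the active bonds, form a *cluster*. All its other legs, including the physical ones, are *loose*. Loose outputs carry the identity or a factor of $A_j$, and loose inputs are closed with $\operatorname{tr}$.

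The value of the term depends only on the *shape* $S$ of the cluster, i.e., on its isomorphism class with types, leg labels, and site operators retained. Denoting the value by $w(S)$, we obtain the finite expansion

$$
e=\sum_SJ_L(S)\,w(S),\qquad J_L(S)=\frac1L\sum_jJ_j\,\#\{\text{clusters of }A_j\text{ with shape }S\}. \tag{4}
$$

A *source* is a tensor whose inputs are all loose. Shapes with a unitary source have weight zero and are discarded. Our last assumption holds for periodic networks and Hamiltonians.

- **(C)** The limits $J(S)=\lim_{L\to\infty}J_L(S)$ exist.

Let $S$ have $m(S)$ tensors, $m_c(S)$ of them of type $c$, and $p(S)$ legs of the fixed dimension $d$. Its *cut* $k(S)$ is the number of loose legs of dimension $\chi$. Set

$$
\kappa=\min\{k(S):J(S)\ne0,\ m_c(S)\ge1\},\qquad \alpha_S^2=d^{-p(S)}\prod_{\text{sources }v}\Big(1-\lim_{\chi\to\infty}\frac{n_v}{N_v}\Big), \tag{5}
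$$

with $\alpha_S>0$. The shapes that attain $\kappa$ are called *minimal*.

For each connected shape $R$, let $\xi_R$ be an independent real Gaussian variable. Its variance is the number $|\operatorname{Aut}R|$ of automorphisms of $R$, and its mean is the number of automorphisms of order two. Define

$$
P=\sum_{S\text{ minimal}}J(S)\,\alpha_S\!\!\prod_{\text{components }R\text{ of }S}\!\!\xi_R,\qquad G=2\sum_Rm_c(R)\,|\operatorname{Aut}R|\Big(\frac{\partial P}{\partial\xi_R}\Big)^2 . \tag{6}
$$

**Theorem 1 (Gradients of homogeneous TNS).** *Assume (A)–(C) and $\kappa<\infty$. Then $G>0$ almost surely and $\gamma:=\operatorname{Avg}G<\infty$. There is a function $L_0(\chi)$ such that, for $\chi\to\infty$ and arbitrary system sizes $L\ge L_0(\chi)$,*

$$
\chi^\kappa\,\tfrac1N\operatorname{Tr}(g^\dagger g)\to G\quad\text{in distribution}, \tag{7}
$$

$$
\operatorname{Var}g\ge(\gamma-o(1))\,\chi^{-\kappa}. \tag{8}
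$$

*If all minimal shapes are connected, the limit (7) is the constant*

$$
\gamma=2\sum_{S\text{ minimal}}m_c(S)\,|\operatorname{Aut}S|\,J(S)^2\alpha_S^2 . \tag{9}
$$

The proof is given in Appendices A–C. There is no upper restriction on $L$. In particular, Eq. (8) survives the thermodynamic limit at every fixed, sufficiently large $\chi$.

## III. Uniform matrix product states and isometric PEPS

Place the same isometry $V:(\mathbb C^\chi)^{\otimes D}\to(\mathbb C^\chi)^{\otimes D}\otimes\mathbb C^d$ on all sites of $\{1,\dots,\ell\}^D$, with bonds pointing along the positive axes. For $D=1$, this is a uniform MPS.

Take a finite nonempty set of strings $A$, no two of which are translates, with couplings $J_A\ne0$. Let

$$
H=\sum_AJ_A\sum_{\text{translates }A'\text{ of }A}A' . \tag{10}
$$

Up to a constant and boundary terms, every translation-invariant finite-range Hamiltonian is zero or of this form. Conditions (A)–(C) hold. For nearest-neighbor models, let $\Sigma_1$ and $\Sigma_2$ be the sums of $J_A^2$ over one-site and two-site strings.

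**Corollary 2.** *For all $D\ge1$, $d\ge2$, and every Hamiltonian (10), $\kappa$ is finite. The limit (7) is the constant $\gamma$ in the following cases.*

*(a) For $D=1$, with $r_A$ the number of sites spanned by $A$,*

$$
\kappa=2,\qquad\gamma=2\sum_A\frac{J_A^2}{d^{\,r_A}}\Big(r_A+\frac1{d-1}\Big). \tag{11}
$$

*(b) For nearest-neighbor models in $D\ge2$,*

$$
(\kappa,\gamma)=\begin{cases}\big(2D,\ \ 2(d-1)\Sigma_1/d^2\big)&\text{if }\Sigma_1>0,\\ \big(4D-2,\ \ 4(d-1)\Sigma_2/d^3\big)&\text{if }\Sigma_1=0.\end{cases} \tag{12}
$$

*Proof.* Choose a string $A$ and a tensor $v$ from which all its sites can be reached. The directed paths from $v$ to these sites form a connected cluster with the single source $v$. A connected shape determines the relative positions of its sites. So all clusters of this shape stem from translates of $A$, and $J(S)=J_A\ne0$. Hence $\kappa<\infty$. Connected shapes have no nontrivial automorphisms, as these would be translations of a finite set.

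(a) Every component is a chain with cut two. The minimal shapes are thus indexed by a string $A$ and a length $m\ge r_A$, and they have $\alpha_S^2=(1-1/d)d^{-m}$. Summing Eq. (9) over $m$ gives Eq. (11).

(b) Each lattice line that meets a cluster contributes at least two loose legs. One tensor meets $D$ lines, and two tensors meet at least $2D-1$. Two adjacent tensors and any third one meet at least $2D$. The minimal shapes are therefore single tensors if $\Sigma_1>0$, and pairs joined by an active bond otherwise. Equation (9) gives Eq. (12). ∎

For single-site terms $h$, Eq. (11) gives $2\operatorname{Tr}(h^2)/[d(d-1)\chi^2]$. This is the large-$\chi$ variance found in Ref. [2] for one tensor of a heterogeneous MPS. There it refers to the total energy and here to the energy density, so sharing enlarges the squared gradient by a factor $L^2$.

For the square-lattice Heisenberg model $H=\sum_{\langle i,j\rangle}\vec\sigma_i\cdot\vec\sigma_j$, we have $\Sigma_1=0$ and $\Sigma_2=6$. The quantity $\frac1N\operatorname{Tr}(g^\dagger g)$ concentrates at $3\chi^{-6}$.

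## IV. Hierarchical TNS

TTNS and MERA [17] have causal cones of bounded width in any spatial dimension, which gives (B). Theorem 1 applies directly to scale-invariant networks, which use the same tensors in all layers. By Proposition 4 below, it also applies when each layer has its own shared tensors, as in the numerics of Ref. [2].

We evaluate it on a ring with site dimension $\chi$, for TTNS with branching ratio $b$ and for the binary MERA. A layer of the latter consists of isometries with two outputs, followed by unitary disentanglers that join outputs of neighboring isometries. Layer $\tau=1$ is next to the physical sites.

**Corollary 3.** *For these networks, every type $c$, and every Hamiltonian (10), $\kappa$ is finite. For nearest-neighbor models and a tensor shared within a fixed layer $\tau$, the limit (7) is the constant $\gamma$, where*

$$
\kappa=(b-1)\tau+2,\qquad\gamma=2\,b^{-\tau-1}\big[b\Sigma_1+(b-1)\Sigma_2\big]\qquad\text{for TTNS}, \tag{13}
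$$

$$
\kappa=2\tau+3,\qquad\gamma=4^{1-\tau}\,(2\Sigma_1+\Sigma_2)\qquad\text{for binary MERA}. \tag{14}
$$

*Equation (14) holds for isometries and disentanglers alike. Scale-invariant networks have the values for $\tau=1$.*

*Proof.* Finiteness follows as in Corollary 2, with $v$ an isometry in a sufficiently high layer. The resulting $J(S)$ is $J_A$ times a positive density.

A TTNS cluster with $m$ tensors and $t$ components has $k=(b-1)m+2t$. The minimal shapes are therefore chains of $\tau$ tensors. There are $b^{\tau-1}$ routes for the chain, each with density $b^{-\tau}$. The lowest tensor offers $b$ positions for a one-site string and $b-1$ for a two-site string. As $\alpha_S=m_c(S)=|\operatorname{Aut}S|=1$, Eq. (9) gives Eq. (13).

In a MERA cluster, the loose outputs outnumber the loose inputs by the number of isometries. So

$$
k=\#\text{isometries}+2\,\#\text{loose inputs}.
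$$

Every layer up to the top of the cluster contains an isometry and a disentangler. If a layer contains only one isometry, each of its disentanglers has a loose input.

A layer below the top thus contributes at least two. Equality requires two isometries, one disentangler, and no loose input. The top layer contributes at least five, with equality for one isometry and one disentangler. Hence $k\ge2\tau+3$.

Equality leaves two choices for the top isometry, each with density $2^{-\tau}$. The lowest disentangler offers two positions for a one-site string and one for a two-site string. This gives Eq. (14). For scale-invariant networks, the smallest cuts are those of $\tau=1$. ∎

Divide the gradient of the total energy by the number $L/b^\tau$ of copies of the tensor. Its square then scales with $\tau$ as $(b\chi^{1-b})^\tau$ for TTNS and as $\chi^{-2\tau}$ for MERA. These are the large-$\chi$ forms of the factors $(b\eta)^\tau$ in Ref. [2]. The copies thus add coherently, in line with the larger gradients observed there for homogeneous TNS.

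For layer-dependent tensors, the variance bound (8) extends to *all* translation-invariant nearest-neighbor interactions on $\mathbb C^\chi\otimes\mathbb C^\chi$. Decompose the interaction into a traceless one-site part $h_1$ and reflection-even and odd parts $h_\pm$ with vanishing partial traces. The Haar measure and $Q$ are invariant under independent rotations of the output legs of the lowest tensor. Schur's lemma therefore gives

$$
\operatorname{Var}g=a_1\operatorname{tr}h_1^2+a_+\operatorname{tr}h_+^2+a_-\operatorname{tr}h_-^2,
$$

with coefficients that do not depend on the interaction. Corollary 3 for $\Lambda^1$ and $\Lambda^1\otimes\Lambda^2\pm\Lambda^2\otimes\Lambda^1$ bounds them from below. So Eq. (8) holds with $\Sigma_1=\operatorname{tr}h_1^2$ and $\Sigma_2=\operatorname{tr}(h_+^2+h_-^2)$.

## V. Boundary states, noise, and small bond dimensions

On a quantum computer, open inputs are usually prepared in a pure reference state. The next two propositions are proved in Appendix D.

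**Proposition 4 (Boundary states).** *Feed the open inputs with any state that does not depend on $V_c$.*

*(a) For MPS, TTNS, and MERA with a Hamiltonian (10), Theorem 1 holds with the same $\kappa$ and $G$. It also holds if each layer has its own, at most $K$, types.*

*(b) For the isometric PEPS of Sec. III, Eq. (8) holds with the same $\kappa$ and $\gamma$.*

Depolarizing noise of strength $\delta<1$ on every bond replaces $\Pi$ by $(1-\delta)\Pi$ in Eq. (3). This only multiplies each $J_L(S)$ by a number in $(0,1]$. Theorem 1 then holds with the rescaled $J(S)$ and the same $\kappa$, so this noise induces no barren plateau.

A lower threshold on $\chi$ cannot be avoided in general. For every $\chi$, there are nontrivial local Hamiltonians that annihilate all uniform MPS of that bond dimension [18], and their energy landscape is flat.

For many models, the threshold can be removed. Take an isometry $B:\mathbb C^2\to\mathbb C^2\otimes\mathbb C^d$ whose bond channel drives every state to the same fixed point. A *stack* is the product of the infinite MPS generated by $B$ on all lines along the first lattice axis. Uniform product states are stacks.

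**Proposition 5 (All bond dimensions).** *In the setting of Sec. III, suppose that two stacks have different energy densities. Then there is a $\gamma'>0$ such that*

$$
\liminf_{L\to\infty}\operatorname{Var}g\ge\gamma'\chi^{-\kappa}\qquad\text{for every }\chi\ge2 .
$$

The isometry $B|n\rangle=\sum_{s=0,1}(-1)^{ns}|s\rangle|s\rangle/\sqrt2$ generates the one-dimensional graph state, whose two-site marginals are maximally mixed. So the proposition covers every nearest-neighbor spin-1/2 model (10) that has nonzero energy in some uniform product state. This includes the Heisenberg, XXZ, and transverse-field Ising models in all dimensions.

## VI. Discussion

The absence of barren plateaus in isometric TNS does not require independent tensors. With a single repeated tensor, the gradient of the energy density stays algebraic in $\chi$ in the thermodynamic limit. This is true even for PEPS, whose causal cones have unbounded width. In the explicit cases of Corollaries 2 and 3, almost every random initialization has nearly the same gradient norm.

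The sharp statements are asymptotic in $\chi$ at fixed layer index, and we have not optimized the thresholds. Equation (7) is two-sided, but Eq. (8) is only a lower bound, since rare tensors with long correlation lengths could increase the variance. For sites of dimension $\chi$, Theorem 1 requires interactions built from boundedly many site operators. We removed this restriction only for the nearest-neighbor variance bound in Sec. IV.

Like those of Refs. [2–4], the results describe the start of an optimization. Local minima [19] and quantum advantage [20] are separate questions.

## Appendix A: Haar averages of diagrams

Below, $C$ denotes constants that depend only on $K$ and $d$, and $\chi$ is sufficiently large.

A *diagram* $\Gamma$ is an acyclic arrangement of tensors and bonds with an operator on each loose leg. We require that every tensor has an output that is a bond or carries a traceless operator. The weight $w(\Gamma)$ is defined as for clusters, with $\Pi$ on all bonds and $\operatorname{tr}(O\,\cdot)$ on a loose input carrying $O$. Weights multiply over disjoint unions. Replacing all operators by their adjoints conjugates the weight.

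Let $\|\Gamma\|$ be the product of the operator norms, and let $\mu=\chi^{-k/2}d^{-p/2}$. Let $s\le k$ be the number of sources.

We use the Weingarten formula for a Haar isometry into $\mathbb C^N$,

$$
\operatorname{Avg}\prod_{v=1}^MV_{i_vj_v}\overline{V_{i'_vj'_v}}=\sum_{\sigma,\pi\in S_M}\operatorname{Wg}(\sigma^{-1}\pi)\prod_v\delta_{i_v,i'_{\sigma(v)}}\delta_{j_v,j'_{\pi(v)}} .
$$

Collins and Matsumoto [21, Theorem 3.2] proved that, for $N>\sqrt6M^{7/4}$,

$$
\operatorname{Wg}(\rho)=\zeta\,N^{-M}\prod_{\text{cycles }z\text{ of }\rho}\operatorname{Cat}_{|z|-1}\,(-N)^{1-|z|},\qquad 1\le\zeta\le\Big(1-\frac{6M^{7/2}}{N^2}\Big)^{-1}. \tag{A1}
$$

Here $\operatorname{Cat}_n\le4^n$ are the Catalan numbers. With several types, $\sigma$ and $\pi$ preserve types, and the Weingarten functions multiply.

**Lemma 6.** *A diagram with $M\le\chi^{1/20}$ tensors, of any number of types, satisfies*

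$$
|\operatorname{Avg}w(\Gamma)|\le4\,(2M)^{2s}\,\|\Gamma\|\,\mu .
$$

*Proof.* (a) *Vanishing terms.* If $\sigma(v)=v$, all outputs of $v$ are traced, and the term vanishes by tracelessness. If $\pi(v)=v$ and $v$ has an input bond, the term vanishes because $\Pi(\mathbb 1)=0$. We keep only pairs for which $\sigma$ has no fixed point and $\pi$ fixes only sources.

Next, expand $\Pi=\mathrm{id}-\operatorname{tr}(\cdot)\mathbb 1$ on each bond, and let $Z$ be the set of bonds with the second summand. Up to its sign, such a bond is a pair of loose legs carrying the identity.

(b) *Size of a term.* Call the factors $V$ kets and the factors $\overline V$ bras. A bond outside $Z$ joins two ket legs and two bra legs. A loose leg joins a ket leg to the same leg of its own bra. Together with the Kronecker deltas, these lines form closed index loops.

Let the length $|f|$ of a loop $f$ be its number of ket legs, and let $d_f\in\{d,\chi\}$ be its dimension. The loop contributes $d_f$ times a normalized trace of a product of its operators or their transposes. The trace is bounded by the product of their norms.

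The leading Weingarten factors and the normalizations of the original loose inputs combine to

$$
\prod_vN_v^{-1}\prod_{\text{loose inputs}}\chi^{-1}=\mu\prod_{\text{ket legs}}(\text{dimension})^{-1/2}.
$$

Let $Y=\{v:\sigma(v)\ne\pi(v)\}$. A nontrivial cycle has $|z|-1\ge|z|/2$. By Eq. (A1), the term $(\sigma,\pi,Z)$ is therefore at most

$$
2\,\|\Gamma\|\,\mu\;4^{|Y|}\,\chi^{-|Z|}\prod_{v\in Y}N_v^{-1/2}\prod_fd_f^{\,1-|f|/2}. \tag{A2}
$$

Loops of length one occur only on the inputs of a source with $\pi(v)=v$. They contribute $n_v^{1/2}$, which is compensated by $N_v^{-1/2}$ because $v\in Y$. All other loop factors are at most one. A loop of dimension $\chi$ and length $|f|\ge3$ has a factor at most $\chi^{-|f|/6}$.

Call a non-source $v$ a *defect* if $v\in Y$, or one of its input bonds is in $Z$, or one of its ket inputs lies on a loop of length at least three. Each defect has its own factor of at most $\chi^{-1/6}$. A term with $r$ defects is thus at most $2\|\Gamma\|\mu\,4^{s+r}\chi^{-r/6}$.

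(c) *Number of terms.* Let $v$ be neither a source nor a defect, and take a bond from $u$ to $v$. Its two ket legs lie on a loop of length two. So the corresponding legs of the bras $\sigma(u)$ and $\pi(v)$ are joined by a bond. Hence $\sigma(u)$ determines $\pi(v)=\sigma(v)$.

By induction along the acyclic graph, a term is determined by the defects, their input bonds in $Z$, and the values of $\sigma$ and $\pi$ on defects and sources. There are at most $M^{2s}(2^KM^3)^r$ choices. Therefore

$$
|\operatorname{Avg}w|\le2\|\Gamma\|\mu\,(2M)^{2s}\sum_{r\ge0}\big(2^{K+2}M^3\chi^{-1/6}\big)^r,
$$

and the sum is at most two. ∎

Define $\mathcal L=-N^{-1}\sum_a\partial_a^2$. It is self-adjoint, and

$$
\operatorname{Avg}Q(f,f')=\operatorname{Avg}(f'\mathcal Lf),\qquad2Q(f,f')=f\mathcal Lf'+f'\mathcal Lf-\mathcal L(ff'). \tag{A3}
$$

On a product of $m$ kets and $m$ bras of type $c$, $N\mathcal L$ acts on the output indices as $\sum_a\big(\sum_{\text{kets}}X_a-\sum_{\text{bras}}\overline{X_a}\big)^2$. We have $\sum_aX_a^2=N\mathbb 1$, $\sum_aX_a\otimes X_a=\mathrm{Swap}$, and $\sum_aX_a\otimes\overline{X_a}\ge0$. On polynomials of degree at most $m$ in each of $V_c$ and $\overline{V_c}$, it follows that

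$$
0\le\mathcal L\le2m+2m^2/N. \tag{A4}
$$

Let $x_S=\chi^{k(S)/2}w(S)/\alpha_S$. These real variables multiply over components.

**Lemma 7.** *Fix finitely many connected shapes $R$. As $\chi\to\infty$, the $x_R$ converge jointly to the $\xi_R$, in distribution and in all moments. For fixed polynomials $f$ and $f'$,*

$$
\operatorname{Avg}Q\big(f(x),f'(x)\big)\to2\sum_Rm_c(R)\,|\operatorname{Aut}R|\operatorname{Avg}\frac{\partial f}{\partial\xi_R}\frac{\partial f'}{\partial\xi_R}. \tag{A5}
$$

*Moreover, $Q(x_R,x_{R'})\to2m_c(R)\,|\operatorname{Aut}R|\,\delta_{RR'}$ in $L^1$.*

*Proof.* (a) *Moments.* Let $S$ be a fixed disjoint union of connected shapes. By Eq. (A2), all terms of $\operatorname{Avg}x_S$ are bounded. A term survives the limit only if $Z$ is empty, all loops of dimension $\chi$ have length at most two, and $\pi$ fixes every element of $Y$.

By part (c) of the previous proof, $\sigma$ then maps bonds to bonds and preserves leg labels. Each component has a tensor $v$ without output bonds. The loop through one of its outputs of dimension $\chi$ is as long as the $\sigma$-cycle of $v$, so $\sigma^2(v)=v$. A label-preserving automorphism that fixes a tensor fixes its whole component. Thus $\sigma$ is an involution without fixed points.

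Since $\pi$ is a permutation, $Y$ is a union of source pairs $\{v,\sigma(v)\}$, and any such union is allowed. Including a pair in $Y$ multiplies the term by $-n_v/N_v$, up to factors tending to one. Each pair of loose outputs contributes $\operatorname{tr}(OO')$, which is one for equal operators and zero otherwise.

The sum over $Y$ cancels the source factors in $\alpha_S$. So $\operatorname{Avg}x_S$ tends to the number of fixed-point-free involutive automorphisms of $S$. Such an automorphism either acts on a component $R$ with order two, or pairs it with an isomorphic component in one of $|\operatorname{Aut}R|$ ways. This is Wick's formula for the $\xi_R$. Convergence in distribution follows, as Gaussian laws are determined by their moments.

(b) *Equation (A5).* Expand $\operatorname{Avg}(x_{S'}\mathcal Lx_S)$ for two such unions, and let $\mathcal L$ act on the output deltas of $\sigma$. Each delta with both ends in $S$ is invariant under rotations and drops out.

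Suppose that $\sigma$ maps $j(\sigma)$ tensors of type $c$ from $S$ to $S'$. Then $2j(\sigma)$ output deltas of type $c$ cross between $S$ and $S'$. The squares $X_a^2$ reproduce the term $(\sigma,\pi)$ with a factor $2j(\sigma)$. Each mixed product exchanges the partners of two crossing deltas. It yields $\pm N^{-1}\operatorname{Wg}(\sigma^{-1}\pi)$ times the contraction for $(\sigma',\pi)$, where $\sigma'=\sigma t$ and $t$ transposes the two kets involved.

Relative to the ordinary term $(\sigma',\pi)$, this has size $O(1)$ if $t$ splits a cycle of $\sigma'^{-1}\pi$, and $O(N^{-2})$ otherwise. It can thus survive only if $(\sigma',\pi)$ is as in (a) and $t=(v\ \sigma'(v))$ for a source $v$. But then $\sigma(v)=v$, which contradicts the fact that this delta crosses.

Hence the limit is $2\sum_\sigma j(\sigma)$, summed over the involutions of $S\sqcup S'$ from (a). To evaluate the sum, single out a component $R$ of $S$, its partner in $S'$, and the isomorphism between them. Assign this choice the weight $m_c(R)$, and apply Wick's formula to the rest. This gives Eq. (A5).

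(c) *Concentration.* Let $y_R=x_R-\operatorname{Avg}\xi_R$. Consider either

$$
f=y_R,\quad m=m_c(R),\qquad\text{or}\qquad f=y_Ry_{R'}-\delta_{RR'}|\operatorname{Aut}R|,\quad m=m_c(R)+m_c(R').
$$

In both cases, (a) and Eq. (A5) give $\operatorname{Avg}(f\mathcal Lf)-2m\operatorname{Avg}f^2\to0$. With $\lambda=2m+2m^2/N$, Eq. (A4) implies

$$
\|(\lambda-\mathcal L)f\|_2^2\le\lambda\operatorname{Avg}\big[f(\lambda-\mathcal L)f\big]\to0 .
$$

So $\mathcal Lf-2mf\to0$ in $L^2$. Inserting this into the second identity of Eq. (A3) for $y_R$ and $y_{R'}$ proves the last claim. ∎

## Appendix B: Large clusters

We first record two combinatorial bounds.

*Number of clusters.* Fix a string, and visit the tensors of a cluster in a fixed order against the preparation direction. For each input, write 1 if it is loose and 0 otherwise. This is a prefix-free code for the clusters. A cluster with $m$ tensors and cut $k$ has a word of length at most $Km$ with at most $k$ ones. Hence

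$$
\#\{\text{clusters with given }m,k\}\le(Km+1)^k,\qquad\sum_{\text{clusters of size }m}\chi^{-k/8}\le(1+\chi^{-1/8})^{Km}. \tag{B1}
$$

*Size of a cluster.* Consider a diagram that is a subgraph of the TNS. At most $k$ of its tensors have no output bond, and at most $p$ have a leg of the fixed dimension $d$. At most $k$ have more outputs of dimension $\chi$ than inputs, because these nonnegative excesses add up to at most $k$.

By (A), following bonds from any tensor leads to one of these tensors in fewer than $K$ steps. So $m\le K^K(2k+p)$. With $\epsilon=K^{-K}/16$, this gives

$$
d^{-p/2}\le2^k\mathrm e^{-5\epsilon m}. \tag{B2}
$$

Let $W$ run over the $\chi^2$ Weyl (clock-and-shift) unitaries. Then

$$
\Pi(O)=\sum_{W\ne\mathbb 1}\operatorname{tr}(W^\dagger O)\,W. \tag{B3}
$$

From now on, loose legs carry only identities, operators $\Lambda^u$, or Weyl unitaries and their adjoints. Set $m_*=\lfloor K(2+\log^3\chi)^K\rfloor$.

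As $Q$ does not depend on the basis, we choose the $X_a$ to be the matrices $|i\rangle\langle i|$ and the normalized Hermitian combinations of $|i\rangle\langle j|$ and $|j\rangle\langle i|$.

**Lemma 8.** *Suppose there are at most $\chi^2$ types. There is an event $\Omega$, of probability at least $1-\exp(-\chi^{1/30})$, on which every diagram contained in a causal cone obeys*

$$
|w(\Gamma)|,\ |\partial_aw(\Gamma)|\le C\,\|\Gamma\|\,\chi^{-k/8}\mathrm e^{-3\epsilon m}\qquad\text{for all }a. \tag{B4}
$$

*Here, the number $m$ of tensors is arbitrary.*

*Proof.* (a) *Small diagrams.* Let $m\le m_*$ and $q=\lceil\chi^{1/30}\rceil$. The quantity $|w|^{2q}$ is the weight of a diagram with $2qm\le\chi^{1/20}$ tensors. Lemma 6 gives

$$
\|w\|_{2q}\le2(4\chi^{1/10})^k\|\Gamma\|\mu .
$$

Along $\mathrm e^{\mathrm i\theta X_a}V_c$, the weight is a trigonometric polynomial of degree at most $2m$ in $\theta$ or in $\theta/\sqrt2$. Bernstein's inequality states that $\|T'\|_{2q}\le n\|T\|_{2q}$ for trigonometric polynomials of degree $n$ [22]. By invariance of the Haar measure, $\|\partial_aw\|_{2q}\le2m\|w\|_{2q}$.

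Markov's inequality now shows that each of the bounds

$$
|w|,\ |\partial_aw|\le\|\Gamma\|\,\chi^{-k/4}d^{-p/2} \tag{B5}
$$

fails with probability at most $[4m(4\chi^{-3/20})^k]^{2q}\le\mathrm e^{-2q}$. There are only $\exp(Cm_*\log\chi)$ choices of a diagram with $m\le m_*$ and an index $a$. Let $\Omega$ be the event that all these bounds hold. The union bound gives the stated probability.

(b) *Arbitrary diagrams.* Grow a ball around any tensor of $\Gamma$ until the number of bonds leaving it is at most its number of tensors divided by $\log^2\chi$. Until then, each step multiplies its size by at least $1+1/(K\log^2\chi)$. After $\lceil\log^3\chi\rceil$ steps, the size would be at least $\chi^{1/(2K)}$, contradicting (B). So the process stops with at most $m_*$ tensors.

Remove the ball and repeat on the remaining graph. This splits $\Gamma$ into pieces of size at most $m_*$ by severing at most $m/\log^2\chi$ bonds.

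Apply Eq. (B3) to the severed bonds. It writes $w(\Gamma)$ as a sum of at most $\chi^{2m/\log^2\chi}=\mathrm e^{2m/\log\chi}$ products of weights of pieces. Every piece is a diagram, because the inserted operators are traceless. The cuts of the pieces add up to at least $k$. On $\Omega$, Eq. (B5) and the product rule give

$$
|w(\Gamma)|,\ |\partial_aw(\Gamma)|\le m\,\mathrm e^{2m/\log\chi}\,\|\Gamma\|\,\chi^{-k/4}d^{-p/2}.
$$

With Eq. (B2) and $2\le\chi^{1/8}$, this implies Eq. (B4). ∎

## Appendix C: Proof of Theorem 1

(a) *Truncation.* Let $\tilde e$ be the part of Eq. (4) with $m(S)\le m_*$. Clusters have $\|\Gamma\|\le K^K$. Equations (B1) and (B4) show that, on $\Omega$ and for every $L$,

$$
|e-\tilde e|\le C\mathrm e^{-\epsilon m_*},\qquad Q(e-\tilde e)\le CN\mathrm e^{-2\epsilon m_*}. \tag{C1}
$$

Both are smaller than any power of $1/\chi$. Since $\sqrt Q$ is a seminorm, it suffices to prove Eq. (7) for $\tilde e$.

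(b) *Reduction to minimal shapes.* Write $\|f\|_Q^2=\operatorname{Avg}Q(f)$. For $m\le m_*$, Eq. (A4) and Lemma 6, applied to two copies of $S$, give

$$
\|w(S)\|_Q\le2\sqrt m\,\|w(S)\|_2\le C\sqrt m\,(4m)^{2k}\mu .
$$

With Eqs. (B1) and (B2),

$$
\sum_{S:\ m(S)=m,\ k(S)=k}|J_L(S)|\,\|w(S)\|_Q\le\big(Cm^4\chi^{-1/2}\big)^k\mathrm e^{-\epsilon m}. \tag{C2}
$$

The same bound holds for $J$.

At fixed $\chi$, only finitely many shapes occur in $\tilde e$. By (C), we can choose $L_0(\chi)$ such that replacing $J_L$ by $J$ changes $\tilde e$ by $o(\chi^{-\kappa/2})$ in $\|\cdot\|_Q$. For the lattices of Sec. III, $\ell\ge\chi^\kappa$ suffices, as the boundary affects a fraction $O(m/\ell)$ of the clusters of size $m$.

Shapes with $m_c=0$ have no gradient. Among the others, those with $k<\kappa$ have $J(S)=0$. Since $m_*$ is polylogarithmic in $\chi$, Eq. (C2) bounds the total contribution of $k>\kappa$ by $o(\chi^{-\kappa/2})$. It bounds that of the minimal shapes with $m>n$ by $\delta_n\chi^{-\kappa/2}$, where $\delta_n\to0$ does not depend on $\chi$.

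Let $P_n$ be the part of $P$ with $m(S)\le n$. We have shown that

$$
\limsup_{\chi\to\infty}\big\|\chi^{\kappa/2}\tilde e-P_n(x)\big\|_Q\le\delta_n. \tag{C3}
$$

(c) *The limit.* Define $G_n$ from $P_n$ as in Eq. (6). By the chain rule and Lemma 7, $Q(P_n(x))\to G_n$ in distribution.

Equation (A5) transfers the summable bound (C2) to the Gaussian variables. Thus the gradient series of $P$, with the weights of Eq. (6), converges absolutely in $L^2$. In particular, $\sqrt{G_n}\to\sqrt G$ in $L^2$ and $\gamma<\infty$.

Letting $n\to\infty$ in Eq. (C3) proves Eq. (7). Fatou's lemma gives Eq. (8), for both $e$ and $\tilde e$.

(d) *Positivity.* Minimal shapes have at most $\kappa$ components. Choose a minimal shape $S$ with the largest number of components, and a component $R$ with $m_c(R)\ge1$. Condition on all Gaussian variables that do not occur in $S$. Then $\partial P/\partial\xi_R$ is a polynomial in finitely many variables.

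By maximality, its monomial corresponding to $S$ with one copy of $R$ removed has a deterministic nonzero coefficient. A nonzero polynomial in independent nondegenerate Gaussian variables is almost surely nonzero. Hence $G>0$ almost surely.

If all minimal shapes are connected, $P$ is linear, and Eq. (6) reduces to Eq. (9). ∎

## Appendix D: Proofs of Propositions 4 and 5

**Proposition 4(a).** A causal cone has at most $K$ open inputs. Expand their state in Weyl unitaries. The identity term gives the expansion (4). There are at most $\chi^{2K}$ other terms, with coefficients of modulus at most one, and their clusters must reach an open input.

For a string at distance $n$ from the open inputs, Eqs. (B1) and (B4) bound the additional contribution to each derivative by $C\chi^{2K}\mathrm e^{-\epsilon n}$ on $\Omega$. Its average over the strings tends to zero as $L\to\infty$. It is thus negligible after enlarging $L_0$.

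If each layer has its own types, keep the lowest $\chi$ layers and regard the rest as a boundary state. This state does not depend on $V_c$. There remain at most $K\chi\le\chi^2$ types, so Lemma 8 applies. The additional error $C\chi^{2K}\mathrm e^{-\epsilon\chi}$ is negligible. There are still finitely many shapes of each size, so Appendix C is unchanged. ∎

**Proposition 4(b).** Fix $\chi$ and a large $n$. Take a string at distance more than $n+1$ from the open inputs. Carry out the expansion (3) one slice $x_1+\dots+x_D=\text{const}$ at a time.

After $r$ slices, a term has $m_r$ tensors with an active output and $f_r$ active bonds into the next slice. Stop at the first $r\ge n/2$ with $f_r\le m_r/\log^2\chi$. We have $m_{r+1}\ge m_r+f_r/D$ and $m_r\le Cn^D$. For large $n$, every term therefore stops before $r=n$.

Terms with $f_r=0$ do not depend on the boundary state. The others have $m_r\ge n/3$. By Eq. (B3), each of them is a sum of at most $\mathrm e^{2m_r/\log\chi}$ diagram weights, multiplied by expectation values of unitaries. The encoding behind Eq. (B1) also applies to these stopped terms. By Eq. (B4), their total is at most $C\mathrm e^{-\epsilon n/3}$ on $\Omega$.

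Let $e'$ be the energy density for the new boundary state. It follows that $e'-e\to0$ uniformly on $\Omega$ as $L\to\infty$.

Outside $\Omega$, we use $|e'|\le C$ and $|\tilde e|\le\mathrm e^{Cm_*}$. The latter holds because $\Pi$ is a difference of two unital completely positive maps. With Eq. (C1) and a suitable $L_0$, the norm $\|e'-\tilde e\|_2$ is smaller than any power of $1/\chi$. Finally,

$$
\|e'\|_Q^2\ge\|\tilde e\|_Q^2+2\operatorname{Avg}\big[(e'-\tilde e)\mathcal L\tilde e\big],\qquad\|\mathcal L\tilde e\|_2\le4m_*\|\tilde e\|_2\le Cm_* .
$$

So Eq. (8) for $\tilde e$ implies Eq. (8) for $e'$. ∎

**Proposition 5.** By Theorem 1, it suffices to show that the lower limit is positive for each fixed $\chi\ge2$.

Read the $D$ bond indices as the base-$\chi$ digits of an integer $0\le n<\chi^D$, with the last digit belonging to the first lattice axis. For a stack generated by $B$, define the isometry

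$$
V_B|n\rangle=u\,|\lfloor n/2\rfloor\rangle|n\bmod2\rangle .
$$

Here, $u$ is a unitary that acts nontrivially only on $\operatorname{span}\{|0\rangle,|1\rangle\}\otimes\mathbb C^d$ and satisfies $u|0\rangle|n\rangle=B|n\rangle$ for $n=0,1$.

Each tensor halves the leading digit, rounding down. Once that digit is zero, it halves the next one. After a bounded number of slices, the bonds along the first axis are therefore supported on $\operatorname{span}\{|0\rangle,|1\rangle\}$ and all other bonds are in $|0\rangle$, whatever the input. From then on, the tensors act as $B$ on decoupled lines.

For every $\delta>0$, there is thus a depth $t$ such that each term of $H$ is within $\delta$ of its value in the stack, for any state entering $t$ slices earlier. Only finitely many tensors lie in this part of the causal cone. So the same holds with $2\delta$ for all $V$ in a neighborhood of $V_B$ that does not depend on $L$.

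The two stacks give two sets of positive Haar measure on which the values of $e$ differ by at least a constant, for all large $L$. The variance of $e$ is thus bounded away from zero. By the Poincaré inequality on the compact connected group $\mathrm U(N)$, so is $\operatorname{Var}g$. ∎
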